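\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SVRG}{\textsc{Graph}SVRG-IHT}
\newcommand{\SCSG}{\textsc{Graph}SCSG-IHT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Short Convergence Proof for Variance-Reduced Iterative Hard Thresholding in Graph Sparsity Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced hard thresholding handles graph sparsity constraints by means of approximate head and tail projections. Fox, Hernandez and Tong stated a linear convergence bound for such a method, \SCSG. We give a short, self-contained analysis in which a triangle inequality replaces the usual head projection lemma. The printed theorem needs four corrections, each forced by a small example. It also leaves open which functions must be restricted strongly convex. If every sample loss is, we prove the corrected bound on its whole parameter range and sharpen each of its terms. If only the average loss is, we show that the bound is false. For that case the same short proof gives linear convergence with larger constants.
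\end{abstract}

\section{Introduction}

\noindent In many estimation problems the relevant variables form a few connected pieces of a known graph. A structured sparsity model expresses this by listing the admissible supports \cite{baraniuk,hegde-graph}. Learning then takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal{M}(\M)}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the losses $f_i:\mathbb{R}^p\to\mathbb{R}$ are convex and differentiable, and $\mathcal{M}(\M)$ is the set of vectors with admissible support.

For plain sparsity, iterative hard thresholding (IHT) \cite{blumensath} has a stochastic version \cite{nguyen} and variance-reduced versions \cite{li,liang} built on SVRG \cite{johnson} and SCSG \cite{lei-jordan,lei-ju}. For graph models exact projection is generally intractable. Hegde, Indyk and Schmidt \cite{hegde-approx,hegde-union} therefore replaced it by a pair of approximate projections, and Zhou, Chen and Ying \cite{zhou} combined these with stochastic gradients. Fox, Hernandez and Tong \cite{fox} added variance reduction. Their main theorem \cite[Theorem~2]{fox} asserts that after $j$ outer loops, containing $S$ inner steps in total,
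\begin{multline}\label{eq:claim}
\E\|\tilde x^{j+1}-x^*\|\\
\le\left[\Big(\frac{\delta}{1-\lambda}\Big)^{S}+\lambda^j\frac{1-\lambda}{1-\lambda-\delta}\right]\|x^0-x^*\|\\
+\frac{\gamma}{1-\lambda-\delta}\,\E\|\nabla_I f_{I^j}(x^*)\|.
\end{multline}
The constants are recalled in Section~\ref{sec:theory}.

The argument in \cite{fox} is the only one we know for this bound. It imports the head projection lemma \cite[Lemma~1]{zhou}, which descends from \cite[Lemma~10]{hegde-approx}. That lemma bounds from below the part of the error inside the head support, and converts this into an upper bound on the part outside. It concerns a plain stochastic gradient, whereas \cite{fox} applies it to a variance-reduced one. The resulting recursion is then unrolled twice.

We bound instead the part of the \emph{gradient} that the head projection discards. This takes one line, holds for any gradient estimate, and is linear in the error of that estimate. The contributions are as follows.
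\begin{itemize}
\item We prove \eqref{eq:claim} in a sharper form when every $f_i$ is restricted strongly convex and smooth, subject to four necessary corrections of the printed statement. The proof uses no earlier lemma.
\item We show that \eqref{eq:claim} is false, even after these corrections, when restricted strong convexity is required only of $F$.
\item Under that weaker hypothesis we prove linear convergence whenever $\delta+3\lambda<1$.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, and $e_i$ is a standard basis vector. For $U\subseteq[p]$, the vector $v_U$ agrees with $v$ on $U$ and vanishes elsewhere, and $\nabla_Uf=(\nabla f)_U$. For a batch $J\subseteq[n]$ we put $f_J=|J|^{-1}\sum_{i\in J}f_i$. We use $0^0=1$. Appendix~\ref{app:table} collects the constants.

\begin{definition}[Sparsity model \cite{baraniuk,hegde-approx}]
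A model $\M$ is a nonempty family of subsets of $[p]$, and $\mathcal{M}(\M)$ is the set of vectors supported in one of its members. We write $\M_1\oplus\M_2=\{U_1\cup U_2:U_1\in\M_1,\ U_2\in\M_2\}$.
\end{definition}

The weighted graph model \cite{hegde-graph} is one example. Fix models $\M,\M_H,\M_T$ and put $\U=\M\oplus\M_T\oplus\M_H$. The proofs in Appendix~\ref{app:proof} also apply to families of subspaces, with sums for unions and orthogonal projections for restrictions.

\begin{assumption}[Head projection \cite{hegde-approx}]\label{ass:head}
On input $v$, the head projection returns $P_H(v)=v_H$, where $H\in\M_H$ and $\|v_H\|\ge c_H\|v_\Omega\|$ for all $\Omega\in\M\oplus\M_T$. Here $0<c_H\le1$.
\end{assumption}

\begin{assumption}[Tail projection \cite{hegde-approx}]\label{ass:tail}
On input $z$, the tail projection returns $P_T(z)=z_T$, where $T\in\M_T$ and $\|z-z_T\|\le c_T\|z-y\|$ for all $y\in\mathcal{M}(\M)$. Here $c_T\ge1$.
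\end{assumption}

Taking $y=z$ shows that $\mathcal{M}(\M)\subseteq\mathcal{M}(\M_T)$.

\begin{definition}[RSC/RSS, as in {\cite[Definition~4]{fox}}]\label{def:rsc}
Let $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The function $f$ has the RSC/RSS property if, for all $x,y\in\mathcal{M}(\U)$,
\[
\frac\alpha2\|x-y\|^2\le B_f(x,y)\le\frac\beta2\|x-y\|^2,
\]
where $0<\alpha\le\beta$. The left inequality is restricted strong convexity ($\alpha$-RSC), and the right one is restricted strong smoothness ($\beta$-RSS).
\end{definition}

\begin{assumption}\label{ass:loss}
$F$ is $\alpha$-RSC, and every $f_i$ is convex and $\beta$-RSS.
\end{assumption}

The theorem in \cite{fox} assumes both Assumption~\ref{ass:loss} and Definition~\ref{def:rsc}, without naming the function in the latter. We treat both readings.
\begin{itemize}
\item In the \emph{two-sided case}, every $f_i$ also satisfies Definition~\ref{def:rsc}.
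\item In the \emph{convex case}, nothing is added to Assumption~\ref{ass:loss}. This is all that the argument in \cite{fox} invokes.
\end{itemize}

\section{Methods}

\noindent Algorithm~\ref{alg} restates the method of \cite{fox}. All batches and loop lengths are drawn independently. Put $\pi=B/(B+b)$. Under Option~I the loop length is geometric, with $\Pr(\K^j=k)=(1-\pi)\pi^k$ for $k\ge0$, as in \cite{lei-ju}. Under Option~II it is the fixed integer $B/b$. Our proof allows any fixed length, so it also covers \SVRG, where $B=n$ and $b=1$.

\begin{algorithm}[h]
\caption{\SCSG\ \cite{fox}}\label{alg}
\begin{algorithmic}[1]
\State Start from $\tilde x^1=x^0\in\mathcal{M}(\M)$
\For{$j=1,\dots,\J$}
\State Draw a uniform subset $I^j\subseteq[n]$ of size $B$
\State Set $x_0^j=\tilde x^j$ and choose $\K^j$ by Option I or II
\For{$k=1,\dots,\K^j$}
\State Draw a uniform subset $I_k^j\subseteq[n]$ of size $b$
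\State $\mu_k^j=\nabla f_{I_k^j}(x_{k-1}^j)-\nabla f_{I_k^j}(\tilde x^j)+\nabla f_{I^j}(\tilde x^j)$
\State $x_k^j=P_T\big(x_{k-1}^j-\eta P_H(\mu_k^j)\big)$
\EndFor
\State $\tilde x^{j+1}=x^j_{\K^j}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\noindent Assumptions~\ref{ass:head}--\ref{ass:loss} are in force throughout. Fix any $x^*\in\mathcal{M}(\M)$, for instance a solution of \eqref{eq:problem}. Define a seminorm and a noise level by
\[
\|v\|_\U=\max_{\supp(x^*)\subseteq U\in\U}\|v_U\|,\quad
G=\E\max_{U\in\U}\|\nabla_Uf_{I^j}(x^*)\|.
\]
The number $G$ does not depend on $j$. We abbreviate
\begin{gather*}
c=1+c_T,\quad \sigma=\sqrt{1-c_H^2},\quad \omega=|1-\eta\beta|,\\
\nu=\sqrt{1-\alpha/\beta},\quad C=c(2+\omega).
\end{gather*}
Let $\eps=\nu^2$ in the two-sided case and $\eps=\nu$ in the convex case.

The first lemma is deterministic and contains everything we need about the projections.

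\begin{lemma}\label{lem:step}
Let $x\in\mathcal{M}(\M_T)$ and $v\in\mathbb{R}^p$, and put $x^+=P_T(x-\eta P_H(v))$. Then
\[
\|x^+-x^*\|\le c(\sigma+\omega)\|x-x^*\|+C\|x-x^*-v/\beta\|_\U .
\]
\end{lemma}

The second contains everything we need about the losses. For a batch $J$, put
\[
D_J(y)=y-x^*-\big(\nabla f_J(y)-\nabla f_J(x^*)\big)/\beta .
\]

\begin{lemma}\label{lem:sample}
If $y\in\mathcal{M}(\M_T)$ is fixed and $J$ is a uniform batch of any given size, then $\E\|D_J(y)\|_\U\le\eps\|y-x^*\|$.
\end{lemma}

Together they give a scalar recursion with coefficients
\[
a=c(\sigma+\omega)+C\eps,\qquad h=2C\eps,
\]
which the third lemma solves. Let $S=\K^1+\dots+\K^j$.

\begin{lemma}\label{lem:rate}
If $a\le\theta<1$, $0\le\Lambda\le1$ and $h\le\Lambda(\theta-a)$, then
\begin{multline*}
\E\|\tilde x^{j+1}-x^*\|\le\max\{\E\theta^S,\Lambda^j\}\,\|x^0-x^*\|\\
+\frac{CG}{\beta(1-a-h)} .
\end{multline*}
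\end{lemma}

This is already a linear convergence result. It remains to express it in the constants of \cite{fox}. For $\tau\in(0,2/\beta)$ these are
\begin{gather*}
\rho=\sqrt{\alpha\beta\eta^2-2\alpha\eta+1},\qquad\beta_0=(1+c_H)\tau,\\
\alpha_0=c_H\alpha\tau-\sqrt{\alpha\beta\tau^2-2\alpha\tau+1},\quad\sigma_0=\sqrt{1-\alpha_0^2},\\
\delta=c(\rho+\sigma_0),\quad\lambda=2c\rho,\quad
\gamma=c\Big(\frac{\beta_0}{\alpha_0}+\frac{\alpha_0\beta_0}{\sigma_0}+\eta\Big).
\end{gather*}
As is implicit in \cite{fox}, we take $0<\alpha_0<1$. We make four corrections to the printed statement. Section~\ref{sec:examples} shows that none can be omitted, even in the two-sided case.
\begin{enumerate}
\item[(C1)] The inequality $\delta+\lambda<1$ is a hypothesis. It appears in \cite[Corollary~2.1]{fox}, but does not follow from the interval prescribed there for $\eta$. That interval is the condition $\rho<1/4$, which $\delta+\lambda<1$ implies.
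\item[(C2)] The support $I$ maximizes $\|\nabla_If_{I^j}(x^*)\|$ for the sampled batch, and is not fixed in advance. Thus the last expectation in \eqref{eq:claim} is $G$.
\item[(C3)] The constant $\delta$ contains $\sqrt{1-\alpha_0^2}$, as in the appendix of \cite{fox} and in \cite{zhou}. The printed theorem has $\sqrt{1-\alpha_0}$.
\item[(C4)] Under Option~I the step count $S$ is random, and its power in \eqref{eq:claim} is averaged. Under Option~II, $S=jB/b$ and nothing changes.
\end{enumerate}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\delta+\lambda<1$ and $j\ge1$. Under either option, Algorithm~\ref{alg} has the following guarantees.

\noindent(a) In the two-sided case,
\[
\E\|\tilde x^{j+1}-x^*\|\le\max\{\E\delta^S,\lambda^j\}\,\|x^0-x^*\|+\frac{\gamma G}{1-\delta}.
\]

\noindent(b) In the convex case, suppose that $\delta+3\lambda<1$. Choose any $\Lambda\in(\frac{3\lambda}{1-\delta},1)$ and put $\theta=\delta+3\lambda/\Lambda<1$. Then
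\begin{multline*}
\E\|\tilde x^{j+1}-x^*\|\le\max\{\E\theta^S,\Lambda^j\}\,\|x^0-x^*\|\\
+\frac{\gamma G}{1-\delta-3\lambda}.
\end{multline*}
\end{theorem}

\begin{corollary}\label{cor}
With (C1)--(C4), inequality \eqref{eq:claim} holds in the two-sided case.
\end{corollary}

The proofs are in Appendix~\ref{app:proof}. They do not depend on the examples below.

\section{Examples}\label{sec:examples}

\subsection{The four corrections are necessary}

\noindent Both examples here are two-sided, with $\alpha=\beta=\eta=1$ and $B=b=j=1$. Hence $\rho=\lambda=0$, and $\eta$ lies in the prescribed interval. We use Option~II unless stated otherwise.

\noindent\textbf{Corrections (C1) and (C2).} Let $\M=\M_T$ consist of the sets of size at most one, and $\M_H$ of those of size at most two. Use exact projections. Let $n=2p$ and $f_i(x)=\frac12\|x-y_i\|^2$, where $y_i$ runs through $\pm e_1,\dots,\pm e_p$. Starting from $x^0=x^*=0$, the step moves to some $y_i$, so the left side of \eqref{eq:claim} is $1$.

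For $\tau=0.6$ we have $\alpha_0=0.2$ and $\delta>1$, and the right side is negative. For $\tau=0.99$ we have $\delta<0.4$. A fixed $I\in\U$ has at most four elements, so $\E\|\nabla_If_i(0)\|\le4/p$. With such an $I$ the right side tends to $0$ as $p\to\infty$.

\noindent\textbf{Corrections (C3) and (C4).} Let $p=3$, $n=\tau=1$ and $f_1(x)=\frac12\|x-x^*\|^2$, with $x^*=(10,3,0)$ and $x^0=(0,0,1)$. Let $\M=\M_T$ consist of the sets of size at most two, and let $\M_H$ contain all sets. Take $c_T=3$ and $c_H=\sqrt{109/110}$, so that $\alpha_0=c_H$ and $G=0$.

The choices $H=\{1,2\}$ and $T=\{1,3\}$ are admissible. They lead to $(10,0,1)$, whose error is $\sqrt{10}$. With the printed $\delta$, the right side of \eqref{eq:claim} is only
\[
4\sqrt{1-c_H}\,\sqrt{110}=4/\sqrt{1+c_H}<3 .
\]
With (C3) we have $\delta=4/\sqrt{110}<1/2$. Under Option~I no step is taken with probability $1/2$, so \eqref{eq:claim} fails if $S$ is set to $jB/b=1$.

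\subsection{The convex case}

\noindent The outer rate $\lambda^j$ cannot be kept in Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:false}
There is an instance satisfying Assumptions~\ref{ass:head}--\ref{ass:loss} and (C1)--(C4), with $G=0$, for which \eqref{eq:claim} is false.
\end{proposition}

In this instance the head projection lets the sampling errors of many steps persist, and the tail projection magnifies them. Appendix~\ref{app:more} gives the construction.

\section{Conclusion}

\noindent Linear convergence of \SCSG\ follows from one deterministic estimate, one sampling estimate and one scalar recursion. This proves the corrected theorem of \cite{fox} when each loss has the RSC/RSS property. For merely convex losses that theorem is false, and Theorem~\ref{thm:main}(b) is a weaker replacement. We do not claim that its factor $3$ is optimal, and for such losses we prove no guarantee in the range $\delta+\lambda<1\le\delta+3\lambda$.

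\onecolumn
\appendices

\section{Parameters Table}\label{app:table}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
\textbf{Notation}&\textbf{Value}&\textbf{Role}\\\hline
$c$&$1+c_T$&Loss in the tail projection\\
$\sigma$&$\sqrt{1-c_H^2}$&Loss in the head projection\\
$\omega$&$|1-\eta\beta|$&Relative distance of $\eta$ from $1/\beta$\\
$\nu$&$\sqrt{1-\alpha/\beta}$&Conditioning\\
$\eps$&$\nu^2$ (two-sided), $\nu$ (convex)&Relative error of a sampled gradient\\
$C$&$c(2+\omega)$&Weight of the gradient error in one step\\
$a$&$c(\sigma+\omega)+C\eps$&Weight of the error of $x^j_{k-1}$\\
$h$&$2C\eps$&Weight of the error of $\tilde x^j$\\
$\delta,\ \lambda$&$c(\rho+\sigma_0),\ 2c\rho$&Inner and outer rates of \cite{fox}\\\hline
\end{tabular}
\end{center}

\section{Proof}\label{app:proof}

\noindent Several ingredients are borrowed, although each is proved here. The factor $1+c_T$ comes from \cite{hegde-approx}. That paper also observes that an exact head projection is an exact tail projection, and \eqref{eq:head} is a quantitative form of this remark. Lemma~\ref{lem:sample} applies the standard co-coercivity argument \cite{nesterov,johnson,nguyen} to $\frac12\|\cdot\|^2-f_J/\beta$. The splitting \eqref{eq:split} is essentially that of \cite{fox}, and the shift identity for geometric loop lengths is used in \cite{lei-jordan,lei-ju}.

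\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Choose $\Omega\in\M\oplus\M_T$ containing the supports of $x$ and $x^*$. Let $H$ be the head support of $v$, and put
\[
r=x-x^*,\qquad g=v_{\Omega\cup H}/\beta,\qquad d=r-g .
\]
Then $\|d\|\le\|r-v/\beta\|_\U$. The linear map $Ly=\sigma y_\Omega+y_{\Omega^c}$ has norm at most $1$, and $Lr=\sigma r$. By Assumption~\ref{ass:head},
\begin{equation}\label{eq:head}
\|g-g_H\|\le\sqrt{\|g\|^2-c_H^2\|g_\Omega\|^2}=\|Lg\|=\|Lr-Ld\|\le\sigma\|r\|+\|d\| .
\end{equation}
The point $z=x-\eta v_H$ satisfies $z-x^*=d+(g-g_H)+(1-\eta\beta)g_H$. Since $\|g_H\|\le\|r\|+\|d\|$, we get
\[
\|z-x^*\|\le(\sigma+\omega)\|r\|+(2+\omega)\|d\| .
\]
Finally, Assumption~\ref{ass:tail} gives $\|x^+-x^*\|\le\|x^+-z\|+\|z-x^*\|\le c\|z-x^*\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
Let $\psi=\frac12\|\cdot\|^2-f_J/\beta$, so that $D:=D_J(y)=\nabla\psi(y)-\nabla\psi(x^*)$. For $x,x'\in\mathcal{M}(\U)$ we have $0\le B_\psi(x,x')\le\frac\kappa2\|x-x'\|^2$, where $\kappa=\nu^2$ in the two-sided case and $\kappa=1$ in the convex case. Let $\supp(x^*)\subseteq U\in\U$, and let $w$ be supported in $U$. Then $x^*+w\in\mathcal{M}(\U)$, and expanding the definitions gives
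\[
\langle D,w\rangle=B_\psi(x^*,y)+B_\psi(x^*+w,x^*)-B_\psi(x^*+w,y)\le B_\psi(x^*,y)+\tfrac\kappa2\|w\|^2 .
\]
Take $w=tD_U$ with $t=1/\kappa$, or let $t\to\infty$ if $\kappa=0$. This gives $\|D_U\|^2\le2\kappa B_\psi(x^*,y)$. The right side does not depend on $U$, and $\E f_J=F$ is $\alpha$-RSC. Therefore
\[
(\E\|D\|_\U)^2\le\E\|D\|_\U^2\le2\kappa\Big(\tfrac12\|y-x^*\|^2-\tfrac1\beta B_F(x^*,y)\Big)\le\kappa\nu^2\|y-x^*\|^2=\eps^2\|y-x^*\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rate}}]
Continue the $j$th inner loop indefinitely, and put $u_k=\E\|x_k^j-x^*\|$. All iterates lie in $\mathcal{M}(\M_T)$, and
\begin{equation}\label{eq:split}
x_{k-1}^j-x^*-\mu_k^j/\beta=D_{I_k^j}(x_{k-1}^j)-D_{I_k^j}(\tilde x^j)+D_{I^j}(\tilde x^j)-\nabla f_{I^j}(x^*)/\beta .
\end{equation}
In each $D$ term the batch is independent of the argument. Lemmas~\ref{lem:step} and~\ref{lem:sample} thus give
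\[
u_k\le au_{k-1}+hu_0+CG/\beta .
\]
Note that $a+h\le\theta<1$. Put $R=CG/(\beta(1-a-h))$, and define $q_k\in[0,1]$ by $q_0=1$ and $q_k=aq_{k-1}+h$. By induction, $u_k-R\le q_k(u_0-R)$. Average over the independent length $\K^j$ and write $\bar q=\E q_{\K^j}$. Applying the result to each outer loop gives
\[
\E\|\tilde x^{j+1}-x^*\|-R\le\bar q\,\big(\E\|\tilde x^j-x^*\|-R\big)\le\dots\le\bar q^{\,j}\|x^0-x^*\| .
\]
Since $(\E\theta^{\K^j})^j=\E\theta^S$, it suffices to show that $\bar q\le\max\{\E\theta^{\K^j},\Lambda\}$. By hypothesis, $at+h\le\theta t$ for every $t\ge\Lambda$. Hence $q_k\le\max\{\theta^k,\Lambda\}$ by induction, which settles a fixed length. Under Option~I we have $\bar q=1-\pi+\pi(a\bar q+h)$. If $\bar q\ge\Lambda$, this is at most $1-\pi+\pi\theta\bar q$, and so $\bar q\le(1-\pi)/(1-\pi\theta)=\E\theta^{\K^j}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
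We only have to compare constants. Since $c\ge2$, the hypothesis $\delta+\lambda<1$ gives $3\rho+\sigma_0<\frac12$. Also $1-\rho^2=(1-\nu^2)(1-\omega^2)$. Hence
\begin{equation}\label{eq:small}
\nu,\omega\le\rho<\tfrac16,\qquad\alpha_0\ge1-\sigma_0>\tfrac12+3\rho .
\end{equation}
From $\alpha_0\le c_H\beta\tau$ we get $\beta_0/\alpha_0\ge2/\beta$. Together with $\eta\beta\ge1-\omega\ge\omega$, this shows that $\gamma\ge C/\beta$.

Next put $t=\alpha\tau>0$. Using $\beta/\alpha-1\ge\nu^2$, and then Cauchy--Schwarz with the unit vector $(\alpha_0,\sigma_0)$, we find
\[
c_Ht-\alpha_0=\sqrt{(t-1)^2+(\beta/\alpha-1)t^2}\ge\alpha_0(t-1)+\sigma_0\nu t .
\]
Thus $c_H\ge\alpha_0+\sigma_0\nu$. It follows that $2\sigma_0(\sigma_0-\sigma)\ge\sigma_0^2-\sigma^2=c_H^2-\alpha_0^2\ge2\alpha_0\sigma_0\nu$, so
\begin{equation}\label{eq:gap}
\sigma_0-\sigma\ge\alpha_0\nu .
\end{equation}

(a) We have $2\rho(\rho-\omega)\ge\rho^2-\omega^2=\nu^2(1-\omega^2)$. With \eqref{eq:small} and \eqref{eq:gap}, this gives
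\[
\rho(\rho-\omega)+\rho(\sigma_0-\sigma)\ge\nu^2\big(1+3\rho-\tfrac12\rho^2\big)\ge\nu^2(2+\rho)\big(\rho+\tfrac12\big)\ge\eps(2+\omega)\big(\rho+\tfrac1c\big).
\]
Multiplying by $2c^2$ yields $\lambda\big(\delta-c(\sigma+\omega)\big)\ge\lambda C\eps+h$, that is, $h\le\lambda(\delta-a)$. If $\lambda>0$, this implies $a\le\delta$. If $\lambda=0$, then $\nu=\omega=0$ and $a=c\sigma\le\delta$ by \eqref{eq:gap}. Now apply Lemma~\ref{lem:rate} with $\theta=\delta$ and $\Lambda=\lambda$, and use $a+h\le\delta$.

(b) Here $\eps=\nu$, so \eqref{eq:small} and \eqref{eq:gap} give
\[
a\le\delta+c(2+\omega-\alpha_0)\nu\le\delta+\tfrac34\lambda,\qquad h\le(2+\omega)\lambda\le\tfrac94\lambda .
\]
Hence $\Lambda(\theta-a)\ge3\lambda-\frac34\lambda\ge h$ and $a+h\le\delta+3\lambda$. Lemma~\ref{lem:rate} applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
In Theorem~\ref{thm:main}(a), bound the maximum by the sum. Then use $\delta\le\frac{\delta}{1-\lambda}$, $1\le\frac{1-\lambda}{1-\lambda-\delta}$ and $\frac1{1-\delta}\le\frac1{1-\lambda-\delta}$.
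\end{proof}

\section{More Results}\label{app:more}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:false}}]
Take $\beta=\eta=\tau=b=1$, $B=n$, $c_T=1000$ and $\sigma=1/1002$, with Option~II and $\J$ outer loops. Asymptotic notation refers to $n\to\infty$ and is uniform in $\J$ and in the loop indices. Put
\[
\nu=n^{-1/2},\qquad q=2500(1-1/n)\nu,\qquad m_l=\nu q^{l-1}/4,\qquad\text{so that}\quad q^l=10^4(1-1/n)m_l .
\]

\noindent\textbf{Losses.} There are \emph{signal} coordinates $0,\dots,\J$. For each $l\in[\J+1]$ there is also a \emph{block} of coordinates $(l,i)$, $i\in[n+100]$. For $i\in[n]$, set $w_{l,i}=\nu e_{l-1}+e_{l,i}$ and
\[
x^*=-\sum_{l=0}^{\J}q^le_l,\qquad
\psi_i(x)=\frac14\sum_{l=1}^{\J+1}\big(\langle w_{l,i},x-x^*\rangle-2m_l\big)_+^2,\qquad
f_i(x)=\frac12\|x-x^*\|^2-\psi_i(x),
\]
where $t_+=\max\{t,0\}$. With $\xi=x-y$,
\[
0\le B_{\psi_i}(x,y)\le\frac14\sum_l\langle w_{l,i},\xi\rangle^2\le\frac12\sum_l\big(\xi_{l-1}^2/n+\xi_{l,i}^2\big).
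\]
The last expression is at most $\|\xi\|^2/2$, and its average over $i$ is at most $\|\xi\|^2/(2n)$. So Assumption~\ref{ass:loss} holds on the whole space with $\alpha=1-1/n$. Every $f_i$ is minimized at $x^*$, so $G=0$, and $D_i=\nabla\psi_i$.

\medskip\noindent\textbf{Models.} Call block $l$ \emph{loaded} if exactly $100$ of its entries, the loaded entries, equal $-(1-1/n)m_l$ and the others vanish. Its norm is then $q^l/1000$. Let $x^0$ vanish at coordinate $0$, agree with $x^*$ at the other signal coordinates, and have every block loaded on its last $100$ entries. Let $\M=\{\supp(x^*),\supp(x^0)\}$, and let $\M_H$ and $\M_T$ contain all sets. Assumption~\ref{ass:head} then reads $\|v_{H^c}\|\le\sigma\|v\|$.

\medskip\noindent\textbf{Trajectory.} We choose the projections so that, whatever the samples, each $x_k^l$ with $k\ge1$ has two properties.
\begin{enumerate}
\item[(i)] Coordinate $l$ is zero. The other signal coordinates agree with $x^*$, except for an error $\nu m_l$ at coordinate $l-1$ when $k=1$.
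\item[(ii)] The blocks before $l$ vanish, block $l$ is loaded, and the later blocks are as in $x^0$.
\end{enumerate}
Suppose this holds before step $k$ of loop $l$. Then $D_i(\tilde x^l)=m_lw_{l,i}$ for every $i$, and $D_i(x_{k-1}^l)=m_{l+1}w_{l+1,i}$ if $k\ge2$. Let $i$ be the current sample, and put $\mu=\mu_k^l$ and $\bar e_l=\frac1n\sum_{i'\le n}e_{l,i'}$. By \eqref{eq:split},
\[
d:=x_{k-1}^l-x^*-\mu=\begin{cases}m_l(\nu e_{l-1}+\bar e_l),&k=1,\\ m_{l+1}w_{l+1,i}+m_l(\bar e_l-e_{l,i}),&k\ge2.\end{cases}
\]
Let $H$ omit the loaded entries of all blocks after $l$. In block $l$, let it omit all loaded entries if $k=1$, and the first $99$ loaded entries other than $(l,i)$ if $k\ge2$. It keeps every other coordinate. The vector $z=x_{k-1}^l-\mu_H$ equals $x^*+d$ on $H$ and $x_{k-1}^l$ off $H$. Let $T$ omit exactly coordinate $l$ and the positive block entries of $z$. The formula for $d$ shows that $z_T$ satisfies (i) and (ii).

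\medskip\noindent\textbf{The head choice is admissible.} For $k=1$ we have $\|\mu_{H^c}\|=O(q^l)$, while $|\mu_{l-1}|=(1-o(1))q^{l-1}$. For $k\ge2$, each omitted entry of $\mu$ in block $l$ has size at most $m_l$, and the later blocks contribute $O(q^{l+1})=o(m_l)$. Thus
\[
\|\mu_{H^c}\|\le(\sqrt{99}+o(1))m_l,\qquad\|\mu\|\ge q^l-\nu m_{l+1}=(10^4-o(1))m_l .
\]
Since $\sqrt{99}<9.95<9.98<10^4\sigma$, the head condition holds in both cases for large $n$.

\medskip\noindent\textbf{The tail choice is admissible.} Let $Q$ be the norm of the positive block entries of $z$. The squared norm of $z$ outside $\supp(x^*)$ is $o(1)$, and is at least $(q^l/1000)^2+Q^2$. Outside $\supp(x^0)$ it is at least $z_0^2=1-o(1)$. So the first of these is the squared distance from $z$ to $\mathcal{M}(\M)$. As $\|z-z_T\|^2\le q^{2l}+Q^2$, Assumption~\ref{ass:tail} holds.

\medskip\noindent\textbf{Both choices depend only on the input.} Consider the last block in which $\mu$ is nonzero on one of the first $n$ coordinates. If $k=1$, it is block $l$, with $n$ such entries. If $k\ge2$, it is block $l+1$, with the single entry $(l+1,i)$. The loaded entries of block $l$ other than $(l,i)$ are those where $\mu\le-m_l/2$. So $\mu$ determines $H$. Likewise $z$ determines $T$, because $l$ is its first nonzero block. On all other inputs, let both projections keep every coordinate.

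\medskip\noindent\textbf{Failure of the bound.} Here $\rho=\nu$, $\lambda=2002\nu$, $\alpha_0\to c_H$ and $\delta\to1001/1002$. Fix $n$, independently of $\J$, so large that the preceding estimates hold and
\[
0<\alpha_0<1,\qquad\delta+\lambda<1,\qquad\Big(\frac{\delta}{1-\lambda}\Big)^n\le\lambda<q<\frac12 .
\]
At $j=\J$ we have $S=n\J$ and $\|x^0-x^*\|\le2$. The right side of \eqref{eq:claim} is therefore at most $4\lambda^{\J}/(1-\lambda-\delta)$. By (i), the left side is at least $q^{\J}$. Since $q>\lambda$, the inequality fails for large $\J$.
\end{proof}

\end{document}
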